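# Sparse predictors for data-driven predictive control: the exact worst-case conditioning exponent for single-input systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well conditioned a sparse predictor can be. Here a predictor is a basis of the length-$L$ trajectories of a controllable linear time-invariant (LTI) system of order $n$. Its density $r$ is the total number of nonzero time samples in its columns, divided by $L$. For single-input systems, fixed $n$ and every fixed non-integer $r>2n+1$, the best condition number that can be guaranteed for all systems is
$$L^{\,n/E_{\lfloor r\rfloor-2n}+o(1)}\qquad(L\to\infty),$$
where $E_j$ is the expected number of throws of a fair $n$-sided die needed to reach a total of at least $j$. For $r<2n+1$ and large $L$, no finite guarantee exists. The same exponents, at densities lower by $n$, govern kernel representations of single-output systems. For any fixed numbers of inputs and outputs, the exponent is asymptotic to $n(n+1)/(2r)$ as $r\to\infty$. The lower bound comes from a chain of integrators whose gain depends on $L$. The upper bound comes from a multilevel basis that works for every system.

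**Keywords:** data-driven predictive control, behavioral approach, sparse null-space bases, condition number, lower bounds.

## 1 Introduction

Data-driven predictive control (DDPC) optimizes over the image of a matrix whose columns are system trajectories. In its original form this is a Hankel matrix of data [1,2]. The efficient scheme (eDDPC) of Alsalti, Barkey, Lopez and Müller [3], which builds on [4], instead forms a banded kernel representation $\Gamma$ and predicts with a basis $P$ of $\ker\Gamma$. This predictor has the least possible number of columns. As implemented in [3], it also has condition number one, which is suggested there as a reason for the short solver times. Conditioning matters for the theory too, since $\|P^\dagger\|$ enters the stability proof of [3]. However, $P$ may have a number of nonzero entries that is quadratic in the horizon. We ask how much conditioning must be given up to make this number linear.

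The two ends of this trade-off have been studied. Banded bases come from minimal polynomial bases [5], and they are used to condense predictive control problems in [6,7]. Orthonormal bases with an extra logarithmic factor in their size come from wavelet constructions [8]. That factor is necessary for the null space of one dense row [9], a question raised in [10]. Finding a sparsest null basis is NP-hard in general [11], and practical ways to balance sparsity against stability are developed in [12]. To our knowledge, these works do not give the best attainable growth exponent of the condition number at a prescribed density.

*Contributions:* First, we prove a lower bound on the condition number at every fixed density. It allows arbitrary sparsity patterns and any number of columns. Second, we construct a basis, for every controllable system, that attains the same sequence of exponents. The required densities match for predictors of single-input systems and for kernel representations of single-output systems. In these cases we obtain the exact worst-case exponent at every non-integer density above the minimal one. Third, for general systems we obtain its exact asymptotics for large density.

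Section 2 collects the tools, and Section 3 states the main result. Sections 4 and 5 present the lower bound and the construction. Section 6 concludes. The longer proofs are in the appendices.

*Notation:* The shift is $\sigma$, and $\Delta=\sigma-1$. We write $\|f\|_I$ for the Euclidean norm of a sequence on an interval $I$, and $\|x\|_Q^2=x^*Qx$. For a polynomial $\pi$, let
$$\|\pi\|_{t,R}^2=\sum\nolimits_{\nu\ge0}R^{2\nu}|\pi^{(\nu)}(t)|^2 .$$
For bounded degree, moving $t$ by $O(R)$ changes this norm by a bounded factor. Constants in $\lesssim$ and $O(\cdot)$ may depend on $m,p,n,k,r$ and on the fixed parameters $d,D,M$ below. They never depend on $L$ or on the system. For symmetric matrices, $\lesssim$ refers to the semidefinite order. The ratio of the largest to the smallest nonzero singular value of $P$ is $\kappa(P)$.

## 2 Preliminaries

### 2.1 Behaviors and their bases

For $m,p,n\ge1$, let $\mathscr L_{m,p,n}$ be the set of behaviors $\mathscr B$ of systems
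$$x_{t+1}=A_0x_t+B_0u_t,\qquad y_t=C_0x_t+D_0u_t$$
with $m$ inputs, $p$ outputs and a controllable and observable realization of order $n$. Put $w_t=(u_t,y_t)\in\mathbb R^q$. For $L\ge n$, the space $\mathscr B|_L$ of trajectories on $[0,L)$ has dimension $mL+n$. (This length is called $L+n$ in [3].) The trajectories with $x_0=x_L=0$ form a subspace $\mathscr Z_L(\mathscr B)$ of dimension $mL-n$.

**Definition 1.** Let the columns of $P$ lie in $(\mathbb R^q)^L$. The *size* of $P$ is the number of pairs $(t,j)$ such that column $j$ is nonzero at time $t$. Its *density* is its size divided by $L$. For a subspace $V$, let $\kappa_r(V)$ be the infimum of $\kappa(P)$ over bases $P$ of $V$ of density at most $r$, with $\inf\emptyset=\infty$.

The number of nonzero scalar entries lies between the size and $q$ times the size.

The rows of a kernel representation $\Gamma$ span $(\mathscr B|_L)^\perp$. To describe this space, take sequences $(\bar u,\bar y)$ and set $z_L=0$, $z_t=A_0^\top z_{t+1}+C_0^\top\bar y_t$. Then
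$$\sum_t(\bar u_t^\top u_t+\bar y_t^\top y_t)=z_0^\top x_0+\sum_t(\bar u_t+B_0^\top z_{t+1}+D_0^\top\bar y_t)^\top u_t .$$
Hence, after reversing time and exchanging inputs with outputs,
$$(\mathscr B|_L)^\perp=\mathscr Z_L(\mathscr B'),\tag{1}$$
where $\mathscr B'$ has realization $(A_0^\top,C_0^\top,-B_0^\top,-D_0^\top)$. The map $\mathscr B\mapsto\mathscr B'$ is a bijection from $\mathscr L_{m,p,n}$ to $\mathscr L_{p,m,n}$.

### 2.2 Polynomial estimates

Both of our bounds use the following fact: at most points, no nonzero member of a $j$-dimensional space of polynomials comes close to vanishing to order $j$.

**Lemma 1.** *Let $\mathcal P$ be a space of complex polynomials of degree less than $d$, with $\dim\mathcal P\le j$. Let $I$ be a real interval of length at most $R$, and let $0<\eta<1$. For all $t\in I$ outside at most $d^2$ intervals of length $2\eta R$, all $\pi\in\mathcal P$ and all $0<R'\le R$,*
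$$\|\pi\|_{t,R}\lesssim\eta^{-d^2}\sum_{\nu<j}R^\nu|\pi^{(\nu)}(t)|\lesssim\eta^{-d^2}(R/R')^{j-1}\|\pi\|_{t,R'} .$$

*Proof.* We may assume $R=1$, $I\subseteq[0,1]$ and $\dim\mathcal P=j$. The Wronskian of an orthonormal basis of $\mathcal P$ is a nonzero polynomial $a\prod(t-z)$ of degree less than $d^2$. By compactness of the set of orthonormal $j$-tuples, its coefficient norm is bounded below. Thus $|a|\prod(1+|z|)\gtrsim1$.

If $t\in[0,1]$ and $|t-\operatorname{Re}z|\ge\eta$, then $|t-z|\ge\eta(1+|z|)/3$. Outside the stated intervals, the Wronskian matrix therefore has bounded entries and a determinant of modulus $\gtrsim\eta^{d^2}$. Inverting it gives the first inequality. The second is immediate. ∎

**Lemma 2.** *If a real sequence $\xi$ on an interval $I$ has at least $n$ zeros, then $\|\xi\|\le|I|^n\|\Delta^n\xi\|$, with differences taken inside $I$.*

*Proof.* A divided difference of order $i$ at integer nodes is a convex combination of values of $\Delta^i\xi/i!$, as one sees by inserting the missing nodes one at a time. Apply this at $i+1$ zeros, for $i<n$. It shows that $\Delta^i\xi$ takes both a nonnegative and a nonpositive value. Hence $\|\Delta^i\xi\|_\infty\le\|\Delta^{i+1}\xi\|_1$, and so $\|\Delta^i\xi\|\le|I|\,\|\Delta^{i+1}\xi\|$. ∎

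### 2.3 Normalized inputs and Gramians

Let $X$ be the stabilizing solution of the Riccati equation for the stage cost $\|w_t\|^2$, and let $F$ be the optimal gain [13]. Put
$$v_t=(\mathrm{Id}+D_0^\top D_0+B_0^\top XB_0)^{1/2}(u_t-Fx_t).$$
Completing the square gives
$$x_{t+1}=Ax_t+Bv_t,\qquad\|w\|^2=\|v\|^2+\|x_0\|_X^2-\|x_L\|_X^2,\tag{2}$$
where $(A,B)$ is controllable and $A$ is Schur stable.

For $|I|\ge n$, let $\mathscr Z_I$ consist of the trajectories that vanish outside $I$ and have zero state at both ends of $I$. It has dimension $m|I|-n$, and on it $\|w\|=\|v\|$.

Let $W_s=\sum_{t<s}A^tBB^\top(A^t)^\top$. The least input energy $\|v\|^2$ that steers $x$ to $x'$ in $s\ge n$ steps is $\|x'-A^sx\|^2_{W_s^{-1}}$. We need a standard inequality of Turán type, compare [14].

**Lemma 3.** *Let $\prod_{i=1}^n(\sigma-\lambda_i)f=0$ with all $|\lambda_i|\le1$. For $n\le s\le S$,*
$$\|f\|_{[0,S)}^2\lesssim(S/s)^{2n-1}\|f\|^2_{[0,s)} .$$

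*Proof.* Let $h=\lfloor s/n\rfloor$. The divided differences of order $i$ of $z^a$ at nodes in the unit disk have modulus at most $\binom ai$. Newton interpolation at the $\lambda_i^h$ thus gives $\sigma^{ah}f=\sum_{i<n}c_{ai}\sigma^{ih}f$ with $|c_{ai}|\lesssim(a+1)^{n-1}$. Take squared norms on $[0,h)$ and sum over $a\le S/h$. ∎

Applying this to the entries of $\varphi^\top A^tB$ yields, for $n\le s\le S$ and $0\le\tau\le2s$,
$$W_S\lesssim(S/s)^{2n-1}W_s,\qquad A^\tau W_s(A^\tau)^\top\preceq W_{s+\tau}\lesssim W_s .\tag{3}$$
The second bound says that $A^\tau$ has norm $O(1)$ with respect to $\|\cdot\|_{W_s^{-1}}$.

## 3 The trade-off between sparsity and conditioning

Define $E_j=0$ for $j\le0$, and
$$E_j=1+\frac1n\sum_{l=1}^nE_{j-l}\quad(j\ge1),\qquad\gamma_k=\frac n{E_{k+1}}\quad(k\ge0).\tag{4}$$
Conditioning on the first throw shows that $E_j$ is the expectation described in the abstract. In particular, it increases strictly for $j\ge0$. Let
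$$K_r^{\rm im}(L)=\sup_{\mathscr B\in\mathscr L_{m,p,n}}\kappa_r(\mathscr B|_L),\qquad K_r^{\rm ker}(L)=\sup_{\mathscr B\in\mathscr L_{m,p,n}}\kappa_r\big((\mathscr B|_L)^\perp\big).$$
These are the best condition numbers that can be guaranteed for $P$ and for $\Gamma^\top$ at density $r$.

**Theorem 4.** *Fix $m,p,n\ge1$, an integer $k\ge0$ and a density $r$, and let $L\to\infty$.*

*(a) If $m=1$ and $2n+1+k<r<2n+2+k$, then $K_r^{\rm im}(L)=L^{\gamma_k+o(1)}$. If $r<2n+1$, then $K^{\rm im}_r(L)=\infty$ for all large $L$.*

*(b) If $p=1$ and $n+1+k<r<n+2+k$, then $K_r^{\rm ker}(L)=L^{\gamma_k+o(1)}$.*

*(c) For all $m,p$ and for either quantity, the lower and upper limits of $\log K_r(L)/\log L$ are both asymptotic to $n(n+1)/(2r)$ as $r\to\infty$.*

*Proof.* Part (a) combines Theorem 5(ii), Theorem 5(iii) with $\delta\to0$, and Theorem 8. Part (b) combines Theorems 5(i) and 8 with (1). For (c), the same theorems place both limits between $\gamma_{\lfloor r\rfloor}$ and $\gamma_{\lfloor r\rfloor-c}$, with $c$ depending only on $m,p,n$. Wald's identity gives $j\le\frac{n+1}2E_j<j+n$, so $k\gamma_k\to n(n+1)/2$. ∎

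The exponent is thus a step function of the density: only whole units of density improve it. For $k\le n$ one has $\gamma_k=n\,(n/(n+1))^k$. Table 1 lists the first values.

**Table 1.** The exponents $\gamma_k$.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| $n=1$ | 1 | 1/2 | 1/3 | 1/4 | 1/5 |
| $n=2$ | 2 | 4/3 | 8/9 | 16/23 | 32/57 |
| $n=3$ | 3 | 9/4 | 27/16 | 81/64 | 243/229 |
| $n=4$ | 4 | 16/5 | 64/25 | 256/125 | 1024/625 |

**Remark 1.** Theorem 4 concerns guarantees that are uniform over systems, and the worst system depends on $L$. It does not cover formulations that keep the states as extra decision variables. At integer densities it only bounds the exponent by the neighboring values.

## 4 Lower bound

Let $\mathscr C_\delta\in\mathscr L_{m,p,n}$ be the system in which the first input and output satisfy
$$\Delta^ny=\delta u,\qquad\delta>0.$$
The other inputs have no effect and the other outputs vanish. For $\delta=L^{-n}$, this is the Euler discretization of $y^{(n)}=u$ on the unit interval.

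**Theorem 5.** *Fix $m,p,n,k,r$. There is a constant $C$ such that the following holds for all large $L$ and every matrix $P$ of density at most $r$, with any number of columns.*

*(i) If $\delta\le L^{-n}$, $r<n+2+k$ and $\mathscr Z_L(\mathscr C_\delta)\subseteq\operatorname{im}P\subseteq\mathscr C_\delta|_L$, then*
$$\kappa(P)\ge L^{\gamma_k}(\log L)^{-C}.\tag{5}$$

*(ii) If $\delta\le L^{-2n-1}$, $r<2n+2+k$ and $\operatorname{im}P=\mathscr C_\delta|_L$, then (5) holds.*

*(iii) If $r<2n+1$ and $\operatorname{im}P=\mathscr C_\delta|_L$, then $\kappa(P)\ge\delta^{-1}L^{-n-1}$.*

*Proof.* See Appendix A. Spanning the finest scale uses density $n+1$, and representing the free responses uses a further $n$. At a positive fraction of times, at most $k$ other long columns remain. Lemma 1 then produces test trajectories that the longest of these columns miss and that the shorter ones can represent only with large coefficients. ∎

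**Remark 2.** For fixed $L$, the map $V\mapsto\kappa_r(V)$ is lower semicontinuous on subspaces of a given dimension. Indeed, bases of norm one, bounded condition number and density at most $r$ form a compact set. Up to a factor two, the bounds therefore also hold for bases of any sufficiently accurate estimate of $\mathscr C_\delta|_L$, such as one obtained in [3] from data with little noise. The required accuracy depends on $L$ and $\delta$.

## 5 Sparse predictors

The construction uses hat functions on nested grids, as in hierarchical bases [15]. We make the hats so narrow that their total density vanishes. On $k$ selected levels we add one long column per cell, at a cost of one unit of density per level.

The choice of levels is guided by Neville's interpolation scheme. Exchanging one of $n$ interpolation nodes changes the interpolant by a multiple of a single polynomial, and the error is a product of $n$ distances. Balancing these products leads to (4). For general systems, ellipsoids of states take the place of the nodes.

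### 5.1 Two auxiliary results

The first result improves the exponent in (3) from $2n-1$ to $2j-1$ once $n-j$ free responses are disregarded. For $n\le s\le S$, put $\rho=S/s$. Call $(s,S)$ *regular* if none of the numbers $|\lambda-\lambda'|$ and $1-|\lambda|$, for eigenvalues $\lambda,\lambda'$ of $A$, lies in $[\rho^{-2n}/S,\,1/s]$.

**Lemma 6.** *Let $(s,S)$ be regular, let $0<\eta<1$, and let $\rho\eta^{n^2}$ exceed a sufficiently large constant. Let $\mathcal E\subseteq\mathbb R^n$ have dimension $n-j$, with $1\le j\le n$. For every integer $\tau\in[0,S]$ outside $O(1)$ exceptional intervals of length $2\eta S$,*
$$\varphi^\top W_S\varphi\lesssim\eta^{-2n^2}\rho^{2j-1}\,\varphi^\top W_s\varphi\qquad\text{for all }\varphi\perp A^\tau\mathcal E .$$

*Proof.* See Appendix B. ∎

The second result provides two elementary bases, which follow the ideas of [8] and [5]. Put $r_1=n+1$, and $r_m=(2m+1)n$ for $m\ge2$.

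**Lemma 7.** *For $|J|\ge2n$, the space $\mathscr Z_J$ has*

*(i) an orthonormal basis of size $O(|J|\log|J|)$;*

*(ii) a basis of size at most $r_m|J|$, with norm $O(1)$ and smallest singular value $\gtrsim|J|^{-n}$.*

*Proof.* (i) Halve intervals until their lengths are below $2n$. When $I$ is split into $I'$ and $I''$, the orthogonal complement of $\mathscr Z_{I'}\oplus\mathscr Z_{I''}$ in $\mathscr Z_I$ has dimension $n$. Take orthonormal bases of these complements and of the spaces on the final intervals.

(ii) For $m=1$, let $z^n+a_1z^{n-1}+\dots+a_n$ be the characteristic polynomial of $A$. By the Cayley–Hamilton theorem, the $|J|-n$ shifts of the input $v=(1,a_1,\dots,a_n)$ form a basis. The associated convolution has $n$ factors $1-\lambda\sigma^{-1}$ with $|\lambda|\le1$. On $J$, each has norm at most $2$ and an inverse of norm at most $|J|$.

For $m\ge2$, cut $J$ into pieces $I$ with lengths in $[n,2n)$, and take an orthonormal basis of each $\mathscr Z_I$. This uses size at most $(2m-1)n|J|$. At each cut, add an orthonormal basis of the least-energy trajectories that reach a state $x$ there in $n$ steps and return to zero in $n$ steps. This uses size at most $2n|J|$.

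By (3), the trajectory of this kind that matches the state of $z\in\mathscr Z_J$ at a cut has squared norm $\lesssim|J|^{2n-1}\|z\|^2$. Subtracting these at all cuts leaves an element of $\bigoplus\mathscr Z_I$. The supports have bounded overlap, so both singular value bounds follow. ∎

### 5.2 Construction

Fix $k$ and a large integer $M$. Set
$$b=\lfloor L^{1/M}\rfloor,\quad s_i=\lfloor L/b^i\rfloor,\quad\Omega_i=s_iW_{s_i},\quad\eta=(\log L)^{-2},\quad i_l=\lfloor ME_l/E_{k+1}\rfloor .$$
For large $M$, the levels $i_1,\dots,i_k$ are distinct and lie in $[1,M-2]$.

The *cells* of level $i\in[0,M-1]$ are the intervals between consecutive points $\lfloor aL/b^i\rfloor$, $a=0,\dots,b^i$. They have length $s_i$ or $s_i+1$.

A cell of level at most $M-2$ has $b$ children, separated by $b-1$ *knots*. Its *margins* are its first and last child, and the rest is its *core*. Cells of level $M-1$ are *leaves*. They have length $(1+o(1))b$, and their margins are their first and last $n$ samples.

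We use two kinds of trajectories. All steering is done with least input energy.

- The *hat* with state $x$ at a knot steers $0$ to $x$ across the last margin of the child on the left. It then steers $x$ to $0$ across the first margin of the child on the right.
- The *plateau* with state $x$ on a cell steers $0$ to $x$ across the first margin. It has $v=0$ on the core and returns to $0$ across the last margin.

**Algorithm 1** (basis of $\mathscr Z_L(\mathscr B)$). Declare $[0,L)$ active, with $\Sigma_{[0,L)}=\Omega_0$. Process each active cell $I$, of level $i$, as follows.

1. If $i\in\{i_1,\dots,i_k\}$, take an eigenvector $x$ of $\Sigma_I\Omega_i^{-1}$ for its largest eigenvalue. Output the normalized plateau with state $x$, and let $\Pi_I$ be the $\Omega_i^{-1}$-orthogonal projector onto $\mathbb Rx$. Otherwise let $\Pi_I=0$. Put $\Sigma_I'=(\mathrm{Id}-\Pi_I)\Sigma_I(\mathrm{Id}-\Pi_I)^\top$.
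2. At each knot, output an orthonormal basis of the hats. At the first knot, use only hats with state in $\ker\Pi_I$.
3. For $j=1,\dots,n$, let $\mathcal E_j$ be spanned by eigenvectors of $\Sigma_I'\Omega_i^{-1}$ for its $n-j$ largest eigenvalues.
4. For each child $J$ that is neither a leaf nor a margin, let $\tau$ be the distance from the start of the core of $I$ to the start of the core of $J$. Skip $J$ if $(s_{i+1},s_i)$ is regular and $\tau$ is exceptional in Lemma 6 for some $\mathcal E_j$. Otherwise declare $J$ active, with
$$\Sigma_J=A^\tau\Sigma_I'(A^\tau)^\top+\Omega_i .$$
5. For each child $J$ that is not active, output a basis of $\mathscr Z_J$. Use Lemma 7(ii) if $J$ is a leaf, and Lemma 7(i) otherwise.

### 5.3 Guarantees

**Theorem 8.** *Fix $m,p,n,k$ and $\varepsilon>0$. There is $L_0$ such that, for all $L\ge L_0$ and all $\mathscr B\in\mathscr L_{m,p,n}$,*
$$\kappa_{r_m+k+\varepsilon}\big(\mathscr Z_L(\mathscr B)\big)\le L^{\gamma_k+\varepsilon},\qquad\kappa_{r_m+n+k+\varepsilon}\big(\mathscr B|_L\big)\le L^{\gamma_k+\varepsilon}.$$

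*Proof.* See Appendix C. By Lemma 6, on all but a bounded number of levels, the $j$-th smallest axis of $\Sigma_I$ relative to $\Omega_i$ grows by at most $b^{j+o(1)}$. Each plateau removes the largest axis. A boundary argument then extends the basis from $\mathscr Z_L(\mathscr B)$ to $\mathscr B|_L$. ∎

**Remark 3.** The resulting predictor has exactly $mL+n$ columns, as in [3]. Theorem 8 applies to any estimate that is itself a controllable behavior of order $n$. We do not claim it for the subspace produced by a truncated SVD, which need not be an LTI behavior.

## 6 Conclusions

We studied how far the eDDPC predictor can be sparsified without adding decision variables. At any fixed density, the condition number of one achieved in [3] must give way to at least polynomial growth in the worst case. For single-input systems we found the exact exponent at every non-integer density above $2n+1$, and showed that a chain of integrators is extremal. The corresponding statement holds for kernel representations of single-output systems.

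Two questions remain open. One is the exponent at integer densities. The other is the exact curve for several inputs, where our bounds differ by a shift in density that depends only on $m$ and $n$.

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor, "A note on persistency of excitation," *Systems & Control Letters* 54, 2005.

[2] J. Coulson, J. Lygeros, F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *European Control Conference*, 2019.

[3] M. Alsalti, M. Barkey, V. G. Lopez, M. A. Müller, "Robust and efficient data-driven predictive control," *Automatica*, 2026, doi:10.1016/j.automatica.2026.113108.

[4] M. Alsalti, I. Markovsky, V. G. Lopez, M. A. Müller, "Data-based system representations from irregularly measured data," *IEEE Trans. Automatic Control* 70, 2025.

[5] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control* 13, 1975.

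[6] J. L. Jerez, E. C. Kerrigan, G. A. Constantinides, "A sparse and condensed QP formulation for predictive control of LTI systems," *Automatica* 48, 2012.

[7] J. Yang, T. J. Meijer, V. S. Dolk, B. de Jager, W. P. M. H. Heemels, "A system-theoretic approach to construct a banded null basis to efficiently solve MPC-based QP problems," *IEEE Conf. Decision and Control*, 2019.

[8] B. K. Alpert, "A class of bases in $L^2$ for the sparse representation of integral operators," *SIAM J. Math. Anal.* 24, 1993.

[9] G.-S. Cheon, B. L. Shader, "Sparse orthogonal matrices and the Haar wavelet," *Discrete Applied Mathematics* 101, 2000.

[10] J. R. Gilbert, M. T. Heath, "Computing a sparse basis for the null space," *SIAM J. Algebraic Discrete Methods* 8, 1987.

[11] T. F. Coleman, A. Pothen, "The null space problem I. Complexity," *SIAM J. Algebraic Discrete Methods* 7, 1986.

[12] J. Scott, M. Tůma, "A null-space approach for large-scale symmetric saddle point systems with a small and non zero (2,2) block," *Numerical Algorithms*, 2022.

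[13] P. Lancaster, L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.

[14] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.* 5, 1994.

[15] H. Yserentant, "On the multi-level splitting of finite element spaces," *Numerische Mathematik* 49, 1986.

## A Proof of Theorem 5

Scale $P$ to norm one and write $\kappa=\kappa(P)$. Let $\xi_j\in\mathbb R^L$ be the first output of column $j$, divided by $\delta$. Then $\Delta^n\xi_j$ is the first input of that column on $[0,L-n)$. In particular, $\|\Delta^n\xi_j\|\le1$.

### A.1 Columns needed for the free responses

Call a column *global* if $\xi_j$ has fewer than $n$ zeros. Suppose that $\operatorname{im}P=\mathscr C_\delta|_L$ and that fewer than $n$ columns are global.

Choose a polynomial sequence $\pi$ of degree less than $n$ and norm one that is orthogonal to their $\xi_j$. The trajectory with zero input and first output $\pi$ equals $P\beta$ for some $\|\beta\|\le\kappa$. Applying Lemma 2 to the other columns gives, for $L\ge q$,
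$$1=\delta\sum_j\beta_j\langle\xi_j,\pi\rangle\le\delta\kappa L^n\|P\|_F\le\delta\kappa L^{n+1}.$$
So either $\kappa\ge\delta^{-1}L^{-n-1}$, or there are at least $n$ global columns.

The first alternative gives the conclusions of (ii) and (iii), since $\gamma_k\le n$. In these two cases we may therefore *designate* $n_0=n$ global columns. In case (i) we designate none and put $n_0=0$.

### A.2 Columns needed for the finest scale

Partition $[0,L)$ into *windows* with lengths in $[D,2D)$, where $D$ is a large constant. Column $j$ is *full* on a window if $\xi_j$ has fewer than $n$ zeros there. Let $N(t)$ be the number of columns that are full on the window containing $t$. Global columns are full everywhere, so $N(t)\ge n_0$.

Let $\omega^\circ$ be the window $\omega$ without its first and last $n^2$ points. We claim that if $\xi_j(t)\ne0$ for some $t\in\omega^\circ$, then column $j$ has at least $n+1$ nonzero samples in $\omega$.

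Suppose not. Then $\xi_j$ has $n$ consecutive zeros in $\omega$ on each side of $t$. Let $\xi'$ equal $\xi_j$ between these two groups and vanish elsewhere on $\mathbb Z$. The sequence $\Delta^n\xi'$ is nonzero and orthogonal to all polynomials of degree less than $n$. By the Vandermonde determinant, it has at least $n+1$ nonzero entries. These are inputs of column $j$ at times in $\omega$, a contradiction.

The $\xi_j$ span all sequences on $\omega^\circ$, so the claim applies to at least $|\omega|-2n^2$ columns. The full columns are among them, and each has at least $|\omega|-n+1$ nonzero samples in $\omega$. Summing over windows gives
$$rL\ge(1-2n^2/D)\sum_t\big(n+1+N(t)\big).\tag{6}$$
For large $D$ this is impossible in case (iii), which is therefore proved.

In cases (i) and (ii) we have $r<n+2+k+n_0$. Fix $D$ so large that (6) bounds the average of $N(t)-n_0$ by a constant smaller than $k+1$. By Markov's inequality, there is a set $G_0$ of $\gtrsim L$ times $t$ at which

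- at most $k$ non-designated columns are full, and
- only $O(1)$ of the numbers $\xi_j(t)$ are nonzero.

### A.3 Choice of scales

A *run* of a non-designated column is a maximal union of consecutive windows on which it is full. By (6), the total length of all runs is $O(L)$.

For $t\in G_0$, order the runs containing $t$ by decreasing length, breaking ties by column index. Denote the lengths by $\rho_1\ge\rho_2\ge\cdots$, padded with zeros, so that $\rho_{k+1}=0$.

Put $\Lambda=\lceil(\log L)^{k+1}\rceil$, and $R_j=\lfloor L/\Lambda\rfloor$ for $j\le0$. For $1\le j\le k+1$, obtain $R_j$ by rounding $\max(\rho_j,1)$ up to a power of two and clipping it to $[\Lambda,R_0]$. Then $R_{k+1}=\Lambda$.

The tuple $(R_j)$ is constant on some $G\subseteq G_0$ with $|G|\gtrsim L/(\log L)^k$. Deleting $O(L/\Lambda)$ points from $G$ preserves this bound. We first delete the points within $3R_0$ of either end of $[0,L)$.

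Let
$$\Xi=\max_{1\le i\le k+1}\ \prod_{l=1}^n\frac{R_{i-l}}{R_i},\qquad h_i=\log\frac{R_0}{R_i}.$$
Then $h_i\le\frac1n\log\Xi+\frac1n\sum_{l=1}^nh_{i-l}$ for $1\le i\le k+1$. Induction and (4) give $h_i\le\frac{E_i}n\log\Xi$. Taking $i=k+1$ yields
$$\Xi\ge(R_0/\Lambda)^{\gamma_k}.\tag{7}$$
Fix an index $i$ that attains the maximum. Since $\Xi>1$, we have $R_i<R_0$, and hence $\rho_i\le R_i$ on $G$.

For $t\in G$, let $\mathcal J_j(t)$ consist of the designated columns and the columns of those among the first $j$ runs that are longer than $\Lambda$. For $j\le0$ it contains only the designated columns.

All the runs used in $\mathcal J_j(t)$ are longer than $R_j/2$. Hence $\mathcal J_j(t)$ is determined by the set of runs longer than $R_j/2$ that contain $t$. In total there are $O(L/R_j)$ such runs.

Put $S=R_{i-n}$ and divide time into *blocks* $[c,c+S)$. Cut further at the endpoints of these runs and at multiples of $R_j$, for $j=i-n,\dots,i-1$ in turn. This gives successively finer partitions. Partition $j$ has $O(L/R_j)$ intervals of length at most $R_j$, and $\mathcal J_j$ is constant on the points of $G$ in each of them.

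### A.4 Test trajectories

Fix a smooth function $\chi$ that equals one on $[0,1]$ and is supported in $(-1,2)$. For a block $[c,c+S)$ meeting $G$ and a real polynomial $\pi$ of degree less than $d=2n+k$, define
$$f_\pi(t)=S^{n-1/2}\chi\big((t-c)/S\big)\pi(t).$$
This sequence is supported in $[n,L-n)$ and satisfies $\|\Delta^nf_\pi\|+\delta\|f_\pi\|\lesssim\|\pi\|_{c,S}$.

Applying $P^\dagger$ to the trajectory $(\Delta^nf_\pi,\delta f_\pi)\in\mathscr Z_L(\mathscr C_\delta)$ gives linear functionals $\beta_l$ with
$$f_\pi=\sum_l\beta_l(\pi)\xi_l .$$
Let $b_l$ be the norm of $\beta_l$ with respect to $\|\cdot\|_{c,S}$. Summing over an orthonormal basis of polynomials shows that $\sum_lb_l^2\lesssim\kappa^2$.

For each interval of partition $j$ that meets $G$, choose a space $\mathcal P_j$ of dimension $i-j$ on which $\beta_l$ vanishes for all $l\in\mathcal J_j$. These spaces can be chosen nested,
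$$\mathcal P_{i-n}\supset\dots\supset\mathcal P_{i-1},$$
because $|\mathcal J_{i-n}|\le n+k$ and each later set adds at most one column.

Apply Lemma 1 to each $\mathcal P_j$ on its interval, with $R=R_j$ and $\eta=1/\Lambda$. Since $R_j\ge\Lambda$, there are $O(L/\Lambda)$ exceptional integers in total. Delete them from $G$.

For $t\in G$, take $\pi\in\mathcal P_{i-1}$ with $\|\pi\|_{c,S}=1$. Chaining the inequalities of Lemma 1 gives
$$1\lesssim\Lambda^{nd^2}\,|\pi(t)|\prod_{j=i-n}^{i-2}\Big(\frac{R_j}{R_{j+1}}\Big)^{i-j-1}=\Lambda^{nd^2}\,|\pi(t)|\,\frac{S^n}{\prod_{l=1}^nR_{i-l}} .$$
Therefore
$$|f_\pi(t)|^2\gtrsim\Lambda^{-2nd^2}S^{-1}\,\Xi^2R_i^{2n}.\tag{8}$$

### A.5 Bound on the remaining columns

Let $\xi_l^\flat$ be $\xi_l$ with its runs longer than $R_i$ set to zero. For designated columns put $\xi_l^\flat=0$.

Each remaining run is adjacent to a window on which the column is not full. Apply Lemma 2 to each non-full window, and to each remaining run together with one such neighbor. These intervals have length $O(R_i)$ and cover each point at most three times. Hence $\|\xi_l^\flat\|\lesssim R_i^n$.

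Let $t$ and $\pi$ be as in (8). Columns in $\mathcal J_{i-1}(t)$ have $\beta_l(\pi)=0$. Every other column has $\xi_l(t)=\xi_l^\flat(t)$, because $\rho_i\le R_i$ and $\Lambda\le R_i$. Only $O(1)$ of these values are nonzero, so
$$|f_\pi(t)|^2\lesssim\sum_lb_l^2\,\xi_l^\flat(t)^2 .$$
Summed over $t$ in one block, the right side is $\lesssim\kappa^2R_i^{2n}$. There are $O(L/S)$ blocks, and comparison with (8) gives
$$\kappa^2\gtrsim\Lambda^{-2nd^2}\,\frac{|G|}L\,\Xi^2 .$$
Together with (7), this proves (5). ∎

## B Proof of Lemma 6

Put $\epsilon=\rho^{-2n}/S$. Call an eigenvalue *slow* if $1-|\lambda|<\epsilon$. By regularity, the others satisfy $|\lambda|<1-1/s$.

Regularity also makes $|\lambda-\lambda'|<\epsilon$ an equivalence relation on the slow eigenvalues. Each class $c$ lies within $2\epsilon$ of a point $\omega_c$ of the unit circle. All eigenvalues outside $c$ are at distance at least $1/(2s)$ from $\omega_c$.

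Fix a column $B_l$ of $B$ and let $f(t)=\varphi^\top A^tB_l$. Split it spectrally as $f=f_0+\sum_cf_c$, where $f_0$ belongs to the eigenvalues that are not slow. We bound each component on $[0,S)$ in terms of $\|f\|_{[0,s)}$.

### B.1 Separating the components

For an eigenvalue $\lambda'\notin c$, there is $h\in[1,s]$ with $|\lambda'^h-\omega_c^h|>1/4$. Otherwise $z=\lambda'/\omega_c$ would satisfy
$$\frac{3s}4\le\Big|\sum_{h<s}z^h\Big|=\frac{|z^s-1|}{|z-1|}\le\frac s2 .$$

Let $Q$ be the product of the corresponding operators $\sigma^h-\lambda'^h$ over all $\lambda'\notin c$, counted with multiplicity. Then $Qf=Qf_c$.

Consider $Q$ on $\ker\prod_{\lambda\in c}(\sigma-\lambda)$, with norm $\|\cdot\|_{[0,s)}$. It has norm $O(1)$ by Lemma 3. Its eigenvalues have modulus at least $8^{-n}$, since $2\epsilon s\le1/8$. Its inverse therefore has norm $O(1)$, and
$$\|f_c\|_{[0,s)}\lesssim\|Qf\|_{[0,s)}\lesssim\|f\|_{[0,(n+1)s)}\lesssim\|f\|_{[0,s)}.\tag{9}$$
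By subtraction, the same bound holds for $f_0$.

On the analogous space for $f_0$, the operator $\sigma^s$ has norm $O(1)$ and spectral radius at most $1/e$. By Schur triangularization, its $a$-th power has norm $\lesssim(a+1)^ne^{-a}$. Hence
$$\|f_0\|_{[0,S)}\lesssim\|f\|_{[0,s)}.\tag{10}$$

### B.2 The slow components

Let $\mathcal X\subseteq\mathbb C^n$ be the spectral subspace of all slow eigenvalues. The matrix $A$ is invertible on $\mathcal X$.

The restriction $\psi$ of $\varphi^\top A^\tau$ to $\mathcal X$ vanishes on the intersection of $\mathcal X$ with the complexification of $\mathcal E$. This intersection has codimension at most $j$ in $\mathcal X$. With $\Pi_c$ the spectral projector of class $c$, the sequence
$$g(t)=\omega_c^{-t}\,\psi A^t\Pi_cB_l,\qquad t\in\mathbb Z,$$
therefore lies in a space of dimension at most $j$ that does not depend on $\tau$. Moreover, $|f_c(t)|=|g(t-\tau)|$.

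Let $\nu$ be the total multiplicity of class $c$. Let $\pi_g$ be the polynomial of degree less than $\nu$ that agrees with $g$ at $-S,\dots,-S+\nu-1$. It depends linearly on $g$.

The sequence $g$ is annihilated by a product of $\nu$ factors $\Delta-\alpha$ with $|\alpha|\le2\epsilon$. Thus $Y=(g,S\Delta g,\dots,S^{\nu-1}\Delta^{\nu-1}g)$ satisfies
$$Y(t+1)=\big(\mathrm{Id}+S^{-1}(N_0+O(\epsilon S))\big)Y(t),$$
where $N_0$ is the nilpotent shift matrix. The corresponding vector for $\pi_g$ has the same value at $-S$ and satisfies this recursion without the $O(\epsilon S)$ term. The discrete Grönwall inequality gives
$$\max_{|t|\le S}|g(t)-\pi_g(t)|\lesssim\epsilon S\,\|Y(-S)\|\lesssim\rho^{-2n}\|\pi_g\|_{0,S}.\tag{11}$$

Apply Lemma 1 to the space of all $\pi_g$, with $d=n$, $I=[-S,0]$ and $R=S$. For non-exceptional $t=-\tau$,
$$\|\pi_g\|_{t,S}\lesssim\eta^{-n^2}\rho^{j-1}\|\pi_g\|_{t,s}\lesssim\eta^{-n^2}\rho^{j-1}s^{-1/2}\|\pi_g\|_{[t,t+s)} .$$
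The last norm comparison is uniform in $s\ge n$. After rescaling, the normalized discrete norms are norms on polynomials of degree less than $n$, and they converge to the $L^2[0,1]$ norm.

By (11), we may replace $\pi_g$ by $g$ on the right. The error is absorbed on the left, because $\rho\eta^{n^2}$ is large. Consequently
$$\|f_c\|_{[0,S)}^2\lesssim S\|\pi_g\|_{t,S}^2\lesssim\eta^{-2n^2}\rho^{2j-1}\|f_c\|^2_{[0,s)} .$$

Combine this with (9) and (10), and sum over the columns of $B$. There are at most $mn^3$ exceptional intervals in total. ∎

## C Proof of Theorem 8

### C.1 Density

The plateaus have total size at most $kL$. A margin occupies a fraction $O(1/b)$ of its cell, so the hats have total size $O(L/b)$. The leaves contribute at most $r_mL$.

Each active cell has $O(1+\eta b)$ children that are neither active nor leaves. By Lemma 7(i), these contribute $O((\eta+1/b)L\log L)=o(L)$ in total. The density is therefore at most $r_m+k+o(1)$.

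### C.2 Growth of the ellipsoids

For an active cell $I$ of level $i$, let $\mu_1(I)\le\dots\le\mu_n(I)$ be the eigenvalues of $\Sigma_I\Omega_i^{-1}$, with those below one replaced by one. Define $\mu'_j(I)$ in the same way from $\Sigma_I'$. On the selected levels,
$$(\mu_1',\dots,\mu_n')=(1,\mu_1,\dots,\mu_{n-1}).\tag{12}$$
On the other levels, $\mu'_j=\mu_j$.

Let $J$ be an active child of $I$. The covectors $\varphi\perp A^\tau\mathcal E_j$ form a space of dimension at least $j$. On this space, the definition of $\mathcal E_j$ and (3) give
$$\varphi^\top\Sigma_J\varphi\lesssim\mu_j'(I)\,\varphi^\top\Omega_i\varphi .$$
Lemma 6, (3) and the Courant–Fischer theorem now yield
$$\mu_j(J)\lesssim\begin{cases}\eta^{-2n^2}b^{2j}\mu_j'(I)&\text{if }(s_{i+1},s_i)\text{ is regular},\\ b^{2n}\mu_j'(I)&\text{otherwise.}\end{cases}\tag{13}$$

For large $L$, the interval that defines regularity at level $i$ lies in $[b^{i-2n}/(2L),\,2b^{i+1}/L]$. A given number belongs to at most $2n+2$ of these intervals, and at most $n^2$ numbers are tested. So at most $4n^3$ levels are irregular, regardless of $M$.

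Suppose that $I$ has level $i$ with $i_{l-1}<i\le i_l$, where $1\le l\le k+1$. Note that $i_{k+1}=M$ and that $i_l=0$ for $l\le0$. We claim that
$$\tfrac12\log_b\mu_j(I)\le\sum_{\nu=1}^j(i-i_{l-\nu})+n\cdot\#\{\text{irregular levels before }i\}+o(1).$$
This follows by induction from $\mu_j=1$ at the root. Passing to a child increases the sum by $j$, in agreement with (13). At $i=i_l$, replacing $l$ by $l+1$ turns the $j$-th sum into the previous $(j-1)$-th sum, in agreement with (12).

By (4),
$$\sum_{\nu=1}^n(i_l-i_{l-\nu})\le\frac M{E_{k+1}}\Big(nE_l-\sum_{\nu=1}^nE_{l-\nu}\Big)+n=\gamma_kM+n .$$
Hence $\mu=\max_I\mu_n(I)$ satisfies
$$\sqrt\mu\le b^{\gamma_kM+n+4n^4+o(1)}.\tag{14}$$

### C.3 Expansion of a trajectory

Take $z\in\mathscr Z_L(\mathscr B)$ with input $v$. For an active cell $I$ of level $i$, put
$$\theta_I=\sum_{\text{cells }I'\supseteq I}\frac{\|v\|^2_{I'}}{|I'|},\qquad\Theta_I=\mu s_i\theta_I .$$
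The cells of each level partition $[0,L)$, so $\sum_I\Theta_I\le M^2\mu\|z\|^2$.

We construct residuals $z_I\in\mathscr Z_I$, starting from $z_{[0,L)}=z$. Let $e_I$ be the state of $z_I$ at the start of the core of $I$. For active $I$, we maintain three properties:

1. The input of $z_I$ on the core of $I$ equals $v$.
2. $e_Ie_I^\top\lesssim\theta_I\Sigma_I$.
3. $\|z_I\|^2\lesssim b^{4n}\Theta_I$.

They hold at the root, because a state $x$ reached from zero within $s$ steps satisfies $xx^\top\preceq\|v\|^2W_s$.

Given $z_I$, subtract the plateau with state $\Pi_Ie_I$ and call the result $z_I'$. Its input on the core is still $v$. Its state at the first knot is $e_I'=(\mathrm{Id}-\Pi_I)e_I$, which lies in $\ker\Pi_I$.

Next subtract, at every knot, the hat that matches the state of $z_I'$ there. All these hats are available from step 2 of the algorithm. The remainder has zero state at every knot, so it splits as $\sum_Jz_J$ with $z_J\in\mathscr Z_J$.

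At offset $\tau$ in the core, endpoints included, the state of $z_I'$ has the form
$$A^\tau e_I'+x,\qquad xx^\top\preceq\|v\|_I^2\,W_{|I|}\lesssim\theta_I\Omega_i .\tag{15}$$
By property 2 and (3), these states and $\Pi_Ie_I$ have squared $W_{s_i}^{-1}$-norm $\lesssim\Theta_I$. All margins involved have length $\gtrsim s_i/b^2$. By (3) again, the plateau and each hat have squared norm $\lesssim b^{4n-2}\Theta_I$.

An active child $J$ lies in the core of $I$, and the hats vanish on the core of $J$. This gives property 1 for $J$, and property 2 follows from (15). The input of $z_J$ differs from $v$ on $J$ only by two half-hats. Since $\Theta_I\lesssim b\Theta_J$, property 3 follows too. Constants accumulate over at most $M$ levels.

The hats at different knots of $I$ have disjoint supports, so
$$\sum_J\|z_J\|^2\lesssim b^{4n}\Theta_I,$$
where the sum runs over all children. Expanding $z_J$ for a child that is not active costs at most a further factor $O(b^{2n})$ in squared norm, by Lemma 7. Thus $z=P\beta$ with
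$$\|\beta\|^2\lesssim b^{6n}\mu\|z\|^2 .$$

At each active cell, steps 1 and 2 output exactly
$$n(b-1)=\dim\mathscr Z_I-\sum_J\dim\mathscr Z_J$$
columns. So $P$ has $\dim\mathscr Z_L(\mathscr B)$ columns and spans that space, and hence it is a basis.

Every group of columns output together has norm $O(1)$, and each time lies in the support of $O(M)$ groups. Therefore $\|P\|\lesssim1$. By (14), for large $L$,
$$\kappa(P)\le L^{\gamma_k+(4n^4+4n+1)/M}.$$
Choosing $M$ large proves the first claim, even with $\varepsilon/2$ in place of $\varepsilon$.

### C.4 Boundary states

Let $s=\lfloor L/\log L\rfloor$. Let $h(x,x')$ be the least-energy trajectory that steers $x$ to $0$ in the first $s$ steps, rests, and steers $0$ to $x'$ in the last $s$ steps. These trajectories form a $2n$-dimensional space $H$, and $\mathscr B|_L=H\oplus\mathscr Z_L(\mathscr B)$.

Complexify, and choose $\zeta$ on the unit circle at distance $\gtrsim1$ from the $n$ eigenvalues of $A^L$. For trajectories with end states $x$ and $\zeta x$, the two boundary terms in (2) cancel. By (3),
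$$\|h(x,\zeta x)\|^2\lesssim(\log L)^{2n}\|x\|^2_{W_L^{-1}},$$
$$\operatorname{dist}\big(h(x,\zeta x),\mathscr Z_L(\mathscr B)\big)^2=\|(\zeta-A^L)x\|^2_{W_L^{-1}}\gtrsim\|x\|^2_{W_L^{-1}} .$$
The last inequality holds because $\zeta-A^L$ has bounded norm in this metric and a determinant bounded away from zero.

Thus the orthogonal projection of $H$ onto $\mathscr Z_L(\mathscr B)^\perp$ has at least $n$ singular values $\gtrsim(\log L)^{-n}$. It is a real map, so we can choose $n$ real orthonormal right singular vectors for its $n$ largest singular values.

Scale the basis from Appendix C.3 to norm one and append these $n$ vectors. Then append an orthonormal basis of the remaining $n$-dimensional orthogonal complement in $\mathscr B|_L$. The size grows by at most $2ns+nL=(n+o(1))L$. The condition number grows by a factor $O((\log L)^n)$. This proves the second claim. ∎
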